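# Reliability-Aware Determinantal Selection within One Nat per Item of the Clairvoyant Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal selection chooses $K$ data items whose Gram matrix has a large determinant. When sources can fail, the strongest benchmark is a clairvoyant who knows which sources will respond and solves the NP-hard selection problem exactly. We give a polynomial-time policy that requests sources one at a time, keeps every response, and stops after $K$ responses. Under independent dropouts, its expected log-determinant is within $K$ of the clairvoyant's, for every kernel and all reliabilities. Up to a lower-order term, this equals Nikolov's guarantee for sources that never fail, and it improves the $O(K\log K)$ loss of greedy selection. A loss of order $K$ is unavoidable even with unlimited computation. Knowledge of the reliabilities is essential: every policy without it, randomized or not, loses $\frac12K\log K-O(K)$ on some instance. Our guarantee extends to request costs, to boundedly dependent outages, and to reliabilities learned from semi-bandit feedback.

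## 1. Introduction

Retrieval, sensing and prompting pipelines fill a small budget with items from a large pool. The log-determinant of the items' Gram matrix, the objective of determinantal point processes (DPPs), is a standard measure of their diversity.

Sarlak and Razi (2026) asked how to select when source $i$ responds only with probability $\alpha_i$. They showed that the expected log-determinant of a masked set is $-\infty$. They replaced it with a regularized objective, the log-determinant of the *requested* set plus an additive reliability term, and learned that term online.

In that objective a dropped item still contributes its direction, so the diversity of the *delivered* data is not controlled. The regret bound also relies on exact determinant maximization, which is NP-hard. Two basic questions therefore remain. How much delivered diversity must be lost to unreliability? And how much does it help to know the reliabilities?

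This paper answers both up to constant factors for selectors that can follow a failure with another request. We measure the worst-case expected loss in log-determinant against a clairvoyant.

| Setting | Our policy | Every policy |
|---|---|---|
| Independent dropouts, known reliabilities | $\le K$ | $\Omega(K)$ |
| Unknown reliabilities, or arbitrarily correlated outages | $\le K\log(9K)$ | $\ge\frac12K\log K-O(K)$ |

The policy computes a near-optimal fractional design over all sources not yet requested. It then requests a source with probability proportional to its design weight *divided by* its reliability.

**Contributions.**

1. We prove an additive prophet inequality for determinant maximization. The loss is at most $K$, whatever the pool size, dimension, conditioning and smallest reliability. If conditional reliabilities are known only within a factor $\kappa$, the loss is at most $K(1+\log\kappa)$ (Theorem 4.1).
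2. With a cost per request, we come within $K$ of the optimal adaptive policy (Corollary 4.2).
3. We learn unknown reliabilities over $T$ rounds at an additional cost of $\tilde O(\sqrt{NKT}+N)$ for $N$ sources, even if the kernel changes every round (Theorem 4.3).
4. We prove both lower bounds in the table, without complexity assumptions (Theorem 4.4).

## 2. Related Work

For reliable sources, Nikolov (2015) finds a $K$-set whose log-determinant is within $\log(K^K/K!)=K-\Theta(\log K)$ of the optimum. To our knowledge this is the best published general guarantee. A loss below $cK$ is NP-hard for some $c>0$ (Di Summa et al., 2015). Recent work obtains linear loss under partition constraints (Bansal and Xu, 2026; Sun and Vondrák, 2026). These algorithms need to know the available set. By Theorem 4.4, rerunning any of them after each failure, without using reliabilities, can lose $\Omega(K\log K)$.

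Greedy selection runs unchanged under outages and loses at most $2\log K!$ (Çivril and Magdon-Ismail, 2009). This is the best earlier bound we know for our problem. Factors of the form $K^{O(K)}$ also appear for online DPP inference (Bhaskara et al., 2020) and composable core-sets (Indyk et al., 2020).

Unreliable sensors are a standard application of adaptive submodularity, where greedy selection obtains a $1-1/e$ fraction of the information gain (Golovin and Krause, 2011). The rule that every response is kept comes from stochastic probing (Gupta and Nagarajan, 2013). White et al. (2026) study nonadaptive designs under sensor failure. A constant-factor guarantee permits a loss that grows with the signal-to-noise ratio, whereas our loss does not.

We borrow several tools. The polynomial relaxation follows Nikolov (2015) and Nikolov and Singh (2016), and tracking it one derivative at a time follows Gurvits (2008). The concavity of quotients of stable polynomials is known (Bauschke et al., 2001). The design iteration is due to Titterington (1976), and its analysis by averaging to Cohen et al. (2019). The amortization of request costs is that of Kleinberg et al. (2016) and Singla (2018). Like Sarlak and Razi, we use the KL-UCB index (Garivier and Cappé, 2011). Our lower bound uses a sample-compression step in the style of Littlestone and Warmuth (1986).

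## 3. Problem Formulation

There are $N$ sources with a known Gram matrix $G\succeq0$. We write $G_S$ for a principal submatrix and use natural logarithms. A hidden random set $Z\subseteq[N]$ is available. *Independent dropouts* means that the events $i\in Z$ are independent, with probabilities $\alpha_i$. Sources known to have $\alpha_i=0$ are deleted.

A *policy* adaptively requests distinct sources. Source $i$ responds exactly when $i\in Z$, and every response is kept. The policy stops when the received set $R$ has size $K$. Its loss is

$$
\mathrm{Loss}=\mathrm{OPT}(Z)-\log\det G_R\ \ge 0,\qquad
\mathrm{OPT}(Z)=\max_{S\subseteq Z,\ |S|=K}\log\det G_S .
$$

**Keeping the benchmark finite.** We assume that $\mathrm{OPT}(Z)>-\infty$ almost surely. This can always be arranged by replacing $G$ with $G\oplus\varepsilon I_K$, where the $K$ added sources are blanks that always respond. An unfilled slot then scores $\log\varepsilon$, and our bounds do not depend on $\varepsilon$. The information gain $\log\det(I+G_S)$ corresponds to the kernel $(I+G)\oplus I_K$.

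### 3.1 A Potential for the Hidden Available Set

During a run, let $R$ be the received set, $U$ the unrequested set, and $k=K-|R|$. Define

$$
p(x)=\sum_{S\subseteq U,\ |S|=k}\det(G_{R\cup S})\prod_{j\in S}x_j,
\qquad r_i=\frac{p}{\partial_ip}.
$$

Write $|z|=\sum_jz_j$. For a homogeneous polynomial $p$ of degree $k$ with nonnegative coefficients, and $Y\subseteq U$, let

$$
\psi(p,Y)=\max\{\log p(z)-|z|+k:\ z\ge0,\ z_j=0\text{ for }j\notin Y\}.
$$

When this is finite, it is attained, and homogeneity forces $|z|=k$ at every maximizer.

Our potential is $\Phi=\psi(p,Z\cap U)$. It is used only in the analysis. Initially $\Phi\ge\mathrm{OPT}(Z)$, as we see by taking $z$ to be an indicator vector. At termination $\Phi=\log\det G_R$. A failed request leaves $\Phi$ unchanged. A response from $i$ lowers it by

$$
\Delta_i(Y)=\psi(p,Y\cup\{i\})-\psi(\partial_ip,Y\setminus\{i\}),\qquad Y=Z\cap U.
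$$

Define the increasing concave function

$$
\gamma(s)=\max_{t\ge0}\{1+\log(s+t)-t\}=
\begin{cases}s,&0\le s\le1,\\ 1+\log s,&s\ge1.\end{cases}
$$

**Lemma 3.1 (Cost of keeping a response).** *Let $k\ge1$, suppose $\psi(p,Y)>-\infty$, and let $z$ attain this maximum. Let $i\in U$ satisfy $\partial_ip(w)>0$ whenever $w\ge0$ and $p(w)>0$. Then, whether or not $i\in Y$,*

$$
\Delta_i(Y)\le\gamma(r_i(z)).
$$

*Proof.* See Appendix A.1.

**Interpretation.** The left side does not depend on whether $i$ is available. The right side uses the same point $z$ for every $i$. It therefore suffices to find one distribution over sources under which $r_i(z)$ has mean about one for *every* $z$.

### 3.2 A Design That Works for Every Available Set

Suppose $p\not\equiv0$. Let $V=\{j\in U:\partial_jp\not\equiv0\}$ and $\ell_j=\partial_jp/p$. With $M=\lceil K\log N\rceil$, compute for $j\in V$

$$
x^0_j=\frac{k}{|V|},\qquad x^{s+1}_j=x^s_j\,\ell_j(x^s),\qquad
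\bar x=\frac1M\sum_{s=0}^{M-1}x^s,\qquad
\pi_j=\bar x_j\,\bigl(2\ell_j(\bar x)-1\bigr)^+ .
\tag{1}
$$

Set $\pi_j=0$ outside $V$. Each iteration replaces the weights by the marginals of the weighted $k$-DPP.

These quantities take polynomially many arithmetic operations. Indeed, let $G'$ be the Schur complement of $G_R$ in $G_{R\cup U}$. Then $p(x)/\det G_R$ is, up to sign, a coefficient of the characteristic polynomial of $\mathrm{diag}(x)G'$.

**Lemma 3.2 (Universal design).** *Let $k\ge2$ and $p\not\equiv0$. Then $|\pi|\ge k$. For every $z\ge0$ with $|z|=k$ and $p(z)>0$, we have $\partial_ip(z)>0$ for all $i\in V$, and*

$$
\sum_{i\in V}\pi_i\,r_i(z)\le e^{1/K}|\pi|,\qquad
\max_{i:\,\pi_i>0}r_i(z)\le2e^{1/K}k .
$$

*Proof.* See Appendix A.2.

### 3.3 Action Selection with Inverse Reliabilities

Lemma 3.2 calls for *responses* distributed according to $\pi$. The policy therefore divides by the reliabilities when it chooses its *requests*.

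> **Algorithm 1: Inverse-reliability design sampling**
>
> **Input:** kernel $G$, budget $K$, reliability weights $a_i>0$.
>
> Set $R=\emptyset$ and $U=[N]$. While $k=K-|R|\ge1$:
>
> 1. If $k\ge2$, compute $\pi$ by (1) and draw $i$ with probability proportional to $\pi_i/a_i$.
> 2. If $k=1$, choose $i\in U$ maximizing $\det G_{R\cup\{i\}}$.
> 3. Request $i$ and remove it from $U$. If it responds, add it to $R$.

## 4. Performance Analysis

We state the guarantees and the main ideas here. Complete proofs are in the appendix.

### 4.1 Loss against the Clairvoyant

**Theorem 4.1 (Prophet inequality).** *Algorithm 1 always receives $K$ responses and has the following guarantees.*

1. *Under independent dropouts, with $a=\alpha$,*
$$\mathbb E\log\det G_R\ \ge\ \mathbb E\,\mathrm{OPT}(Z)-K .$$
2. *More generally, let $\kappa\ge1$ and suppose that $a_i/\kappa\le\Pr(i\in Z\mid Z\setminus\{i\})\le a_i$ almost surely for every $i$. Then $\mathbb E\,\mathrm{Loss}\le K(1+\log\kappa)$.*
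3. *For all positive weights and every $Z$ with finite optimum, every run has $\mathrm{Loss}\le K\log(9K)$.*

*Proof idea (Appendix A.3).* The availability of $i$ is independent of $\Delta_i$, so the factor $\alpha_i$ cancels the factor $1/a_i$. The two lemmas then charge about one nat to each response.

The proof uses only real stability of $p$. The theorem thus holds with $\det G_S$ replaced by any strongly Rayleigh distribution on $K$-sets, given an oracle for its generating polynomial.

**Corollary 4.2 (Request costs).** *Assume independent dropouts, and let a request to $i$ cost $c_i\ge0$. Run Algorithm 1 with $a=\alpha$ on the kernel $DGD$, where $D=\mathrm{diag}(e^{-c_i/(2\alpha_i)})$. Its expected value of $\log\det G_R$ minus total cost is within $K$ of that of the best adaptive policy. This holds even if that policy may collect extra responses and keep any $K$ of them.*

*Proof.* See Appendix A.4.

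**Interpretation.** An additive reliability term, as proposed by Sarlak and Razi, does arise for delivered diversity. It equals $-c_i/\alpha_i$ and accounts for the cost of failed requests.

### 4.2 Regret with Unknown Reliabilities

In round $t=1,\dots,T$, a kernel $G_t$ is revealed. It may depend on the past, and it satisfies our finiteness assumption. A fresh set $Z_t$ is drawn under independent dropouts with a fixed unknown $\alpha$. The learner observes only the outcomes of its requests.

Let $n_i$ and $\hat\alpha_i$ be the number and empirical success rate of requests to $i$ in earlier rounds. With $L=\log(2NT^2)$, run Algorithm 1 with

$$
a_i=\max\{u\in[0,1]:\ n_i\,\mathrm{kl}(\hat\alpha_i\|u)\le L\},
$$

where $\mathrm{kl}$ is the Bernoulli relative entropy and $a_i=1$ if $n_i=0$.

**Theorem 4.3 (Learning the reliabilities).** *With an absolute implied constant,*

$$
\mathbb E\sum_{t=1}^T\mathrm{Loss}_t\le KT+O\bigl(\sqrt{NKTL}+NL^2\bigr).
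$$

*Proof idea (Appendix A.5).* With optimistic weights, a request to $i$ is charged $a_i$ instead of $\alpha_i$. The excess is a sum of confidence widths.

The benchmark chooses a new optimal set each round, knowing $Z_t$. The next theorem shows that a term of order $KT$ is then necessary.

### 4.3 Lower Bounds

**Theorem 4.4.** *For every $K\ge2$, the following hold for finite pools of unit vectors in $\mathbb R^K$, with no limit on computation.*

1. *There is an instance with known independent dropouts on which every randomized policy has $\mathbb E\,\mathrm{Loss}\ge\lfloor K/2\rfloor/300$.*
2. *There are a pool and a law of $Z$ such that every randomized policy, even one that knows the law, has*
$$\mathbb E\,\mathrm{Loss}\ge\tfrac12K\log K-O(K).$$
*Consequently, every policy that is not given $\alpha$ suffers this loss under independent dropouts for some $\alpha\in\{0,1\}^N$.*

*Proof idea (Appendix A.6).* For part 2, the available vectors lie in a hidden chain of subspaces, each adding $\sqrt K$ dimensions at a much smaller scale. Until a policy has nearly spanned one subspace, it cannot distinguish vectors in it from the rarer vectors just outside it. It is therefore forced to receive an almost triangular system. The clairvoyant picks a dense system with a much larger determinant.

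## 5. Discussion and Limitations

Our policy makes requests sequentially, and its hard budget is on responses. Requests can be priced through Corollary 4.2, but we do not treat a single parallel batch, which is the protocol of Sarlak and Razi. Running time is counted in arithmetic operations, and we report no experiments.

The orders $K$ and $K\log K$ are tight, but the leading constants remain open. An efficient policy with loss $(1-c)K$ would improve Nikolov's bound already for reliable sources. We also do not know whether the dependence on $\kappa$ in Theorem 4.1 is optimal.

## 6. Conclusion

With known reliabilities, independent dropouts and computational hardness together cost at most one nat of log-determinant per delivered item. Without that knowledge, or under arbitrary correlations, the worst-case cost per item is $\Theta(\log K)$. Semi-bandit feedback suffices to recover the better rate over repeated rounds.

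## Impact Statement

This work is theoretical. The policy deliberately sends more requests to unreliable sources, so deployments with limited bandwidth should use the cost-aware version.

## A. Appendix

### A.1 Proof of Lemma 3.1

Write $q=\partial_ip$ and $r=r_i$. Since $p$ is multiaffine, $q$ does not depend on coordinate $i$. For $u\ge0$ supported on $Y\setminus\{i\}$, put

$$
F(u)=\log q(u)-|u|+k-1\ \le\ \psi(q,Y\setminus\{i\}).
$$

Write a maximizer for $\psi(p,Y\cup\{i\})$ as $u+te_i$ with $u_i=0$. The hypothesis gives $q(u)>0$, and $p(u+te_i)=q(u)(r(u)+t)$. Hence

$$
\psi(p,Y\cup\{i\})=F(u)+1+\log(r(u)+t)-t. \tag{2}
$$

If $i\in Y$, take $u+te_i=z$. Then $r(u)+t=r(z)$, so (2) is at most $F(u)+\gamma(r(z))$, as required.

If $i\notin Y$, then (2) is at most $F(u)+\gamma(r(u))$. When $r(u)\le r(z)$, monotonicity of $\gamma$ finishes the proof. Otherwise $r(u)>r(z)>0$. Both $u$ and $z$ are supported on $Y$, so optimality of $z$ gives

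$$
F(u)+\log r(u)\le F(z)+\log r(z).
$$

The function $\gamma(s)-\log s$ is nonincreasing. Adding its values at $r(u)$ and $r(z)$ to the respective sides gives

$$
F(u)+\gamma(r(u))\le F(z)+\gamma(r(z))\le\psi(q,Y)+\gamma(r(z)).\qquad\square
$$

### A.2 Proof of Lemma 3.2

A real polynomial is *stable* if it is nonzero whenever all its arguments have positive imaginary part. We use two published facts (Borcea et al., 2009; see also Anari et al., 2016):

- For $G\succeq0$, the polynomial $\sum_{|S|=K}\det(G_S)\prod_{j\in S}x_j$ is stable or zero.
- Differentiating a stable polynomial, or setting a variable to zero, gives a stable polynomial or zero.

Thus $p$ and all $\partial_ip$ with $i\in V$ are stable. They depend only on the coordinates in $V$, and we work in those coordinates.

**Step 1: concavity.** For $i\in V$ and $x,z>0$, we claim

$$
r_i(z)\le\langle\nabla r_i(x),z\rangle. \tag{3}
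$$

Write $p=p_0+x_iq$, with $p_0$ and $q$ independent of $x_i$. Suppose all coordinates of $w$ lie in the open upper half-plane. The root $-p_0(w)/q(w)$ in variable $i$ cannot lie there. Hence $r_i(w)=w_i+p_0(w)/q(w)$ does lie there.

So $\phi(t)=r_i(z+tx)$ is a real rational function that maps the upper half-plane into itself. Every such function has the form

$$
\phi(t)=\beta_0+\beta_1t-\sum_h\frac{d_h}{t-t_h},\qquad d_h>0,\quad t_h\in\mathbb R.
$$

Each $t_h$ is negative, because $q(z+tx)>0$ for $t\ge0$. Therefore $\phi(0)\le\beta_0$. Since $r_i$ is homogeneous of degree one,

$$
\phi(t)=t\,r_i(x)+\langle\nabla r_i(x),z\rangle+O(1/t)\qquad(t\to\infty).
$$

This identifies $\beta_0$ and proves (3). Equality holds at $x=z$, so $r_i$ is a minimum of linear functions. In particular, $r_i$ is concave and $\log\ell_i=-\log r_i$ is convex.

**Step 2: the design.** The iterates in (1) are positive. Euler's identity gives $|x^s|=k$. Also $x_j\partial_jp\le p$ on the positive orthant, so $x^M_j\le1$. By convexity and telescoping,

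$$
\log\ell_j(\bar x)\le\frac1M\sum_{s<M}\log\ell_j(x^s)
=\frac1M\log\frac{x^M_j}{x^0_j}\le\frac{\log N}{M}\le\frac1K. \tag{4}
$$

From now on write $\ell_j=\ell_j(\bar x)$. We have $\pi_j\le\bar x_j\ell_j^2$ and

$$
|\pi|\ge\sum_j\bar x_j(2\ell_j-1)=2k-k=k.
$$

**Step 3: averaging.** For $z$ as in the lemma, set

$$
b_i=\ell_i^2\langle\nabla r_i(\bar x),z\rangle=-\sum_jz_j\,\partial_i\partial_j\log p(\bar x).
$$

By (3) and continuity, $\ell_i^2p(z)\le b_i\,\partial_ip(z)$. Since $p(z)>0$ and $\partial_ip(z)\ge0$, both factors on the right are positive, and $\ell_i^2r_i(z)\le b_i$.

Each $\partial_j\log p$ is homogeneous of degree $-1$. Euler's identity and (4) give

$$
\sum_i\pi_ir_i(z)\le\sum_i\bar x_ib_i=\sum_jz_j\ell_j\le e^{1/K}k\le e^{1/K}|\pi|.
$$

Finally, at $\bar x$ we have $-\partial_i\partial_j\log p=\ell_i\ell_j-\partial_i\partial_jp/p\le\ell_i\ell_j$. Hence $r_i(z)\le e^{1/K}k/\ell_i$. If $\pi_i>0$ then $\ell_i>1/2$, which gives the last claim. $\square$

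### A.3 Proof of Theorem 4.1

The case $K=1$ has zero loss, so let $K\ge2$. Suppose $\Phi$ is finite at the current state, and let $z$ attain it.

If $k\ge2$, Lemma 3.2 and homogeneity verify the hypothesis of Lemma 3.1 for every $i$ with $\pi_i>0$. A response therefore lowers $\Phi$ by at most

$$
\gamma(2e^{1/K}k)\le\log(2e^{3/2}K)\le\log(9K).
$$

If $k=1$, then $\Phi=\max_{j\in Z\cap U}\log\det G_{R\cup\{j\}}$. The algorithm requests a maximizer over all of $U$, so a response leaves $\Phi$ unchanged.

Thus $\Phi$ stays finite, the algorithm is always well defined, and it ends with $K$ responses. The loss is at most the total decrease of $\Phi$. This proves part 3.

Now assume only that $\theta_i:=\Pr(i\in Z\mid Z\setminus\{i\})\le a_i$ for all $i$. Fix any $\kappa\ge1$. The tangent to $\gamma$ at $\kappa$ gives

$$
\gamma(s)\le\log\kappa+s/\kappa.
$$

Condition on a history $\mathcal H$ with $k\ge2$. For $i\in U$, this history is determined by the algorithm's coins and $Z\setminus\{i\}$. Given the history, $\Delta_i=\Delta_i(Z\cap U)$ is also a function of $Z\setminus\{i\}$. For $\pi_i>0$, Lemma 3.1 therefore gives

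$$
\mathbb E\bigl[\mathbf 1_{i\in Z}(\Delta_i-\log\kappa)\mid\mathcal H\bigr]
=\mathbb E\bigl[\theta_i(\Delta_i-\log\kappa)\mid\mathcal H\bigr]
\le\frac{a_i}{\kappa}\,\mathbb E[r_i(z)\mid\mathcal H].
$$

The next request $I$ equals $i$ with probability $\pi_i/(a_iC)$, where $C=\sum_j\pi_j/a_j$. Given $\mathcal H$, it is independent of $Z$. Lemma 3.2 applies to every realization of $z$, so

$$
\mathbb E\bigl[\mathbf 1_{I\in Z}(\Delta_I-\log\kappa)\mid\mathcal H\bigr]
\le\frac{e^{1/K}|\pi|}{\kappa C}
=\frac{e^{1/K}}{\kappa}\,\mathbb E[a_I\mid\mathcal H].
$$

Let $Q$ be the set of sources requested while $k\ge2$. Exactly $K-1$ of them respond. Summing over the at most $N$ requests yields

$$
\mathbb E\,\mathrm{Loss}\le(K-1)\log\kappa+\frac{e^{1/K}}{\kappa}\,\mathbb E\sum_{i\in Q}a_i. \tag{5}
$$

The event $i\in Q$ is determined by the coins and $Z\setminus\{i\}$. Hence

$$
\mathbb E\sum_{i\in Q}\theta_i=\mathbb E|Q\cap Z|=K-1. \tag{6}
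$$

If also $a_i/\kappa\le\theta_i$, then the last term of (5) is at most $e^{1/K}(K-1)\le K$. This proves part 2. Part 1 is the case $\kappa=1$. $\square$

### A.4 Proof of Corollary 4.2

For any policy, the event that $i$ is requested is independent of the event $i\in Z$. Its expected cost therefore equals the expectation of $\sum c_i/\alpha_i$ over all sources that respond. This is at least $\mathbb E\sum_{i\in R}c_i/\alpha_i$, with equality if every response is kept.

Since

$$
\log\det(DGD)_R=\log\det G_R-\sum_{i\in R}c_i/\alpha_i,
$$

every policy has net value at most the expected clairvoyant optimum for $DGD$. Algorithm 1 keeps every response, so by Theorem 4.1 its net value is within $K$ of that optimum. $\square$

### A.5 Proof of Theorem 4.3

Realize the outcomes of successive requests to source $i$ as an i.i.d. Bernoulli sequence, with empirical means $\hat\alpha_{i,n}$. Let $\mathcal E$ be the event that $n\,\mathrm{kl}(\hat\alpha_{i,n}\|\alpha_i)\le L$ for all $i$ and all $n\le T$. Chernoff's bound gives $\Pr(\mathcal E^c)\le2NTe^{-L}=1/T$.

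On $\mathcal E$ we have $a_i\ge\alpha_i$ in every round. Moreover, $\mathrm{kl}(u\|v)\ge(\sqrt u-\sqrt v)^2$ gives $\sqrt{a_i}\le\sqrt{\alpha_i}+2\sqrt{L/n_i}$ for $n_i\ge1$. Thus

$$
a_i-\alpha_i\le4\sqrt{\alpha_iL/n_i}+4L/n_i. \tag{7}
$$

Whether $a\ge\alpha$ holds in a round is determined before that round starts. When it holds, apply (5) with $\kappa=1$ and (6), conditionally on the past. Otherwise apply part 3 of Theorem 4.1. With $W$ the sum of $(a_i-\alpha_i)^+$ over all requests in all rounds, we obtain

$$
\mathbb E\sum_t\mathrm{Loss}_t\le KT+e\,\mathbb EW+K\log(9K).
$$

Let $T_i\le T$ be the total number of requests to $i$. On $\mathcal E$, summing (7) gives

$$
W\le N+8\sum_i\sqrt{\alpha_iT_iL}+4NL(1+\log T).
$$

Always $W\le NT$, so $\mathcal E^c$ contributes at most $N$ to $\mathbb EW$. There are exactly $KT$ responses, so $\mathbb E\sum_i\alpha_iT_i=KT$. By Cauchy–Schwarz, $\mathbb E\sum_i\sqrt{\alpha_iT_i}\le\sqrt{NKT}$. Since $K\le N$, the remaining terms are $O(NL^2)$. $\square$

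### A.6 Proof of Theorem 4.4

**Part 1.** In a plane, take unit vectors at angles $0^\circ,45^\circ,90^\circ,135^\circ$ with reliability $1/2$, and at $15^\circ,30^\circ$ with reliability $1$. The two orthogonal pairs have Gram determinant $1$. Every other pair has determinant at most $\sin^275^\circ<0.94$.

Place $\lfloor K/2\rfloor$ independent copies in orthogonal planes of $\mathbb R^K$. If $K$ is odd, add a reliable vector in the remaining direction. A finite loss requires exactly two responses from each plane, and the loss is then a sum of nonnegative terms, one per plane.

At the first request into a plane, the availabilities in that plane are independent of the history. With probability at least $1/16$, the requested source responds, it has no available orthogonal partner in the plane, and some orthogonal pair there is available. Each plane thus contributes at least $\frac1{16}\log\frac1{0.94}>\frac1{300}$ in expectation.

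**Part 2.** It suffices to treat $K=m^2$ with $m$ large. For other $K$, take $m=\lfloor\sqrt K\rfloor$ and add $K-m^2$ always available vectors in new orthogonal directions. All estimates below are uniform over policies. We may therefore fix a deterministic policy, extended arbitrarily to all histories.

*Construction.* Let $g_1,\dots,g_m$ be independent $K\times m$ standard Gaussian matrices, and let $0<\tau<1$. An *item of level $j$* is

$$
v=\sum_{l=1}^{j}\tau^lg_lu_l,
$$

where $u_1,\dots,u_j$ are independent uniform unit vectors in $\mathbb R^m$, drawn afresh for each item. Its *coefficient vector* is $(u_1,\dots,u_j,0,\dots,0)\in\mathbb R^K$. Draw $n_j$ items of level $j$, for $j=1,\dots,m$.

The pool is a fixed finite grid $\mathcal P\subset\mathbb R^K\setminus\{0\}$, with nearest-point map $\rho$. Let $Z_j$ be the image under $\rho$ of the items of level at most $j$. Put $Z_0=\emptyset$ and $Z=Z_m$.

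We choose the parameters in this order: $n_m$ large; then $n_j=K^3\sum_{l>j}n_l$ for $j<m$; then $\tau$ small; and finally $\mathcal P$ sufficiently large and fine.

*The clairvoyant's determinant.* If $K$ items have coefficient vectors forming the rows of $B$, their Gram determinant is $\Lambda\det(B)^2$, where

$$
\Lambda=\det[\tau g_1\ \cdots\ \tau^mg_m]^2>0\quad\text{almost surely}.
$$

A level-$m$ coefficient vector has second-moment matrix $I/m$. For $K$ independent such rows,

$$
\mathbb E\det(B)^2=K!\,m^{-K}>(m/e)^K.
$$

So $\det(B)^2\ge(m/e)^K$ has positive probability. Choose $n_m$ so that some $K$ items satisfy this with probability at least $1-1/K$.

*Higher levels stay hidden.* For $j<m$, run the policy with available set $Z_j$. Halt it as soon as $m-2$ sources outside $Z_{j-1}$ have responded, unless it ends earlier. Let $A_j$ be the set of requested sources. We claim that each item $v$ of level greater than $j$ satisfies

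$$
\Pr(\rho(v)\in A_j)\le K/n_j+\delta_1+\delta_2. \tag{8}
$$

Here $\delta_1\to0$ as the grid grows and is refined, for fixed $\tau$. The term $\delta_2$ tends to $0$ as $\tau\to0$, uniformly in the grid.

Write $v=v'+\xi$, where $v'$ consists of the terms with $l\le j$. Then $v'$ is exchangeable with the $n_j$ items of level $j$. If $\rho(v')\in A_j$, the run on $Z_j\cup\{\rho(v')\}$ also requests $\rho(v')$, since the two runs agree until then. When these $n_j+1$ items have distinct roundings, that run receives at most $K$ of them. By symmetry,

$$
\Pr(\rho(v')\in A_j)\le K/n_j+\delta_1,
$$

where $\delta_1$ is the probability that two of the roundings coincide.

It remains to compare $v$ with $v'$. Let $u$ be the $j$th coefficient block of $v$. Let $\mathcal G$ comprise all the randomness except $g_j$ and $u$. Then $v'=c+\tau^jg_ju$, and both $c$ and $\xi$ are determined by $\mathcal G$.

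For a fixed index set $J$ of at most $m-2$ level-$j$ items, define $A^J$ like $A_j$, but with only those level-$j$ items present. Removing unrequested sources does not alter a run. Hence $A_j=A^J$ for some $J$ determined by $(\mathcal G,g_j)$. Set

$$
D^J(u)=\mathbf 1\{\rho(c+\tau^jg_ju+\xi)\in A^J\}-\mathbf 1\{\rho(c+\tau^jg_ju)\in A^J\},
$$

and let $h^J$ be its average over $u$. Since $u$ is independent of $(\mathcal G,g_j)$,

$$
\bigl|\Pr(\rho(v)\in A_j)-\Pr(\rho(v')\in A_j)\bigr|\le\sum_J\mathbb E|h^J|.
$$

With an independent copy $u'$ of $u$, we have $\mathbb E(h^J)^2=\mathbb E[D^J(u)D^J(u')]$. Let $H\subset\mathbb R^m$ be spanned by $u'$ and the $j$th blocks of the items in $J$. It has dimension at most $m-1$, so $\sigma=\mathrm{dist}(u,H)>0$ almost surely.

Condition on $\mathcal G$, $u$, $u'$ and the restriction of $g_j$ to $H$. This fixes $A^J$ and $D^J(u')$, while $\tau^jg_ju$ remains Gaussian with covariance $\tau^{2j}\sigma^2I$. Translating this Gaussian by $\xi$ changes it by at most $\|\xi\|/(\tau^j\sigma)$ in total variation. Therefore

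$$
\mathbb E(h^J)^2\le\mathbb E\min\Bigl\{1,\ \frac{\tau\sum_l\|g_l\|}{\sigma}\Bigr\}.
$$

The right side depends on neither the policy nor the grid, and it tends to $0$ with $\tau$ by dominated convergence. The number of sets $J$ is fixed before $\tau$ is chosen. This proves (8).

By a union bound and our choice of parameters, with probability $1-O(1/K)$ no $A_j$ contains the rounding of an item of level greater than $j$, and all items have distinct roundings. On this event, the true run agrees with each halted run for as long as the latter lasts.

*The policy's determinant.* Work on this event, and let $B$ be the coefficient matrix of the received items. If some halted run ends with fewer than $m-2$ responses of level $j$, the true run ends there too. It then contains no item of level $m$, so $\det B=0$.

Otherwise $B$ has at least $m-2$ rows of each level $j<m$. Apply the Laplace expansion along the column blocks $m,m-1,\dots,1$. A nonzero term assigns to block $l$ a set of $m$ rows, each of level at least $l$. After the higher blocks are assigned, the number of such rows left is at most

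$$
K-(l-1)(m-2)-(m-l)m=m+2(l-1)\le3m.
$$

There are thus at most $(2^{3m})^m=8^K$ nonzero terms. Each is a product of minors with unit rows, and so has absolute value at most $1$ by Hadamard's inequality. In both cases $\det(B)^2\le64^K$.

*Rounding and normalization.* Take the grid so that, with probability $1-O(1/K)$, rounding changes the Gram determinant of every $K$ items by at most $\Lambda$. On the events above,

$$
\mathrm{Loss}\ge\log\frac{(m/e)^K-1}{64^K+1}=\tfrac12K\log K-O(K).
$$

By the standard Gaussian singular-value bounds, those of $g_1$ lie in $[\sqrt K/2,\,2\sqrt K]$ with probability $1-O(1/K)$. For small $\tau$ and a fine grid, all available vectors therefore have lengths within a factor $5$ of each other, with probability $1-O(1/K)$. Rescaling the pool to unit vectors then changes the loss by at most $2K\log5$.

Finally, condition the law of $Z$ on $\mathrm{OPT}(Z)>-\infty$. This event contains the intersection of the events above, and the loss is nonnegative on it. Hence

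$$
\mathbb E\,\mathrm{Loss}\ge\bigl(1-O(1/K)\bigr)\bigl(\tfrac12K\log K-O(K)\bigr)=\tfrac12K\log K-O(K).
$$

Averaging over internal coins extends this to randomized policies. For each such policy, some fixed $Z$ in the support has at least this expected loss. Taking $\alpha$ to be the indicator of that set proves the last assertion. $\square$
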